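# Which Labels Find the Best Model?

Claude

*Autonomous unpublished manuscript*

## Information Batches Compete with Every Acquisition Policy

**Abstract.** Choosing among $K$ trained models on a fixed pool requires deciding which labels to buy. We study a rule that repeatedly reads the set of rows with the most information about the winner per unit cost. Scores may be any sums of per-row losses, including accuracy and the area under the generalized risk–coverage curve (AUGRC). Labels have arbitrary independent priors and arbitrary costs. For every budget $B$ and every $\delta\in(0,1/2]$, the rule comes within $\delta$ of the best success probability of any adaptive policy with budget $B$, while spending at most $\delta^{-O(1)}(1+\ln K)^3B$. The factor does not depend on the pool size, the weights or the prior. A polynomial-time version uses $\delta^{-O(1)}\log K$ batches. For exact selection, we obtain expected cost within $O(\log K)$ of a linear program over certificates. That program also bounds policies told the winner in advance. The logarithmic ratio is optimal unless $\mathrm{NP}=\mathrm{RP}$, even for AUGRC with identical predictions.

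## 1 Introduction

Which labels should an evaluator read to find the best of $K$ models? Kuboyama (2026) gives an exact stopping test for AUGRC and bounds the size $C(y)$ of the smallest label set that fixes the winner. That paper also shows that finding such a set can cost more than reading it. Its query orders for fitted candidates are heuristics, and it leaves a general acquisition bound open.

We give such bounds for exact selection and for selection under a budget. Both rest on the following rule.

> **Batch rule.** Given the labels seen so far, read a nonempty set $S$ of unread rows that maximizes its mutual information with the winner divided by its cost. Repeat.

For a general target this rule is poor. Let one row hold a uniform address $a\in\{1,\dots,N\}$, let $N$ other rows hold fair bits, and let the target be bit number $a$. Two adaptive reads find the target. Yet the address alone says nothing about it, and for large $N$ the rule reads all $N+1$ rows. We show that the winner of an additive comparison cannot hide information in this way.

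There are three results.

1. **Useful labels are informative in batches.** If a policy predicts the winner noticeably better than the best guess without labels, then the rows it reads most often carry information about the winner (Theorem 2).
2. **One rule serves every budget.** With a polylogarithmic increase in budget, the batch rule matches every adaptive policy up to any fixed additive loss (Theorem 1). The competing policy may err with any probability and need not certify its answer.
3. **The cost of finding a certificate has a static description.** A linear program determines it within $O(\log K)$, and an efficient policy attains this bound (Theorem 3). No efficient policy has a ratio of smaller order unless $\mathrm{NP}=\mathrm{RP}$ (Proposition 2).

Section 2 sets up the model. Section 3 treats budgets, Section 4 treats exact selection, and Section 5 compares the results with earlier work.

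## 2 Setting

Rows $i=1,\dots,n$ have independent labels $Y_i$ with known laws $p_i$ on finite alphabets. Every listed value has positive probability. Reading row $i$ costs $c_i>0$, and $c(S)=\sum_{i\in S}c_i$. Each of $K\ge2$ candidates has a score
$$r_k(y)=\sum_i\ell_{ki}(y_i)$$
with integer losses. The winner $f(y)$ has the smallest score, and the smaller index wins ties. Put $\Lambda=1+\ln K$. Running times refer to rational input data.

For AUGRC, $\ell_{ki}(v)=w_{ki}\mathbf 1\{\hat y_{ki}\ne v\}$. A row in the confidence block at zero-based positions $[s,e)$ has weight $w_{ki}=2n-s-e$ (Kuboyama, 2026). Differing multiclass predictions are allowed.

**Comparisons.** For a pair $(k,j)$, write $z_i=\ell_{ji}-\ell_{ki}$ and $z=r_j-r_k$. The tie rule gives
$$f(y)=k\ne j=f(y')\quad\Longrightarrow\quad\sum_i\,[z_i(y_i)-z_i(y'_i)]>0.\tag{1}$$

**Policies.** A policy reads rows adaptively and names a candidate. Its *state* consists of the labels read and its internal randomness so far. Conditioning on a state gives another instance of the same model. Labels are *fresh* if their conditional law is the product prior. Let $\operatorname{Acc}(B)$ be the largest probability of naming $f(Y)$ among policies that never spend more than $B$. A deterministic policy attains it.

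**Information.** Let $\pi_k=\Pr(f=k)$, and let $P_k$ denote probability conditional on $f=k$. Let $D_k(S)$ be the relative entropy of the law of $Y_S$ under $P_k$ from its prior. Then
$$I(S):=I(f;Y_S)=\sum_k\pi_kD_k(S).$$
For $i\notin S$, independence gives $I(S\cup\{i\})-I(S)=H(Y_i)-H(Y_i\mid f,Y_S)$. This increases with $S$, so $I$ is supermodular.

Suppose a random set $A\supseteq S$ contains each row outside $S$ with probability at most $q$. Bounding its increments by those along a fixed order that starts with $S$ gives
$$\mathbb E\,I(A)\le I(S)+q\ln K.\tag{2}$$

Write $I_t$ for information conditional on the state at step $t$. Reading a batch $S_t$ lowers the expected posterior entropy of $f$ by $I_t(S_t)$. Hence, conditionally on any state, the batches still to come satisfy
$$\mathbb E\sum_t I_t(S_t)\le\ln K.\tag{3}$$

**Lemma 1 (Finding a batch).** *Let $0<\lambda\le1/B$. Among sets of unread rows that each cost at most $B$, one can maximize $I_t(S)-\lambda c(S)$ within $\zeta$, and estimate the value of the returned set within $\zeta$. The time is polynomial in the input length, $1/\zeta$, and the logarithm of the inverse failure probability.*

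*Proof.* Posterior probabilities of winners can be estimated by sampling completions and computing $f$. Sampling $Y_S$ first and then completions estimates $I_t(S)$ to any inverse polynomial accuracy.

The objective is supermodular. Its Lovász extension to $[0,1]^n$ is therefore concave and has the same maximum (Lovász, 1983). The increments along the decreasing order of a point's coordinates form a supergradient, with entries bounded by $\Lambda$ in absolute value. Estimate these entries within $\zeta/(8n)$. After $O(n^2\Lambda^2/\zeta^2)$ projected supergradient steps, the average iterate is within $\zeta/2$ of the maximum. Its value is an average over at most $n+1$ level sets. Estimate each within $\zeta/4$ and return the best. ∎

## 3 Matching the best policy at every budget

### 3.1 The guarantee

**Theorem 1 (Every budget).** *There is an absolute constant $C$ with the following property. Let $B>0$, $\delta\in(0,1/2]$ and $B'=\delta^{-C}\Lambda^3B$.*

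*(a) Stop the batch rule just before its cost would exceed $B'$, and name the most probable winner. The answer is correct with probability at least $\operatorname{Acc}(B)-\delta$.*

*(b) A randomized policy, running in time polynomial in the input length and $1/\delta$, has the same guarantee. It spends at most $B'$ and uses at most $\delta^{-C}\Lambda$ batches.*

In part (a), the sequence of batches depends on neither $B$ nor $\delta$. The theorem follows from a statement that does not involve costs.

**Theorem 2 (Frequently read rows are informative).** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1/2]$, $\eta=\delta^{C_0}$ and $\rho=\eta^{12}/\Lambda^2$. Let a deterministic policy output $o$, and let $S$ be the set of rows it reads with probability at least $\rho$. Then*
$$I(S)\le\eta^2\quad\Longrightarrow\quad\Pr(o=f)\le\max_k\pi_k+\delta.$$

*Proof of Theorem 1.* Fix a deterministic policy attaining $\operatorname{Acc}(B)$, with output $o$. At any of our states it induces a policy on the unread rows. The set $S$ of Theorem 2 for that policy has $c(S)\le B/\rho$, and each of its rows costs at most $B$. Put $\lambda=\eta^2\rho/B$.

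For (a), consider the first state at which every set satisfies $I_t\le\lambda c$. There $I_t(S)\le\eta^2$. The posterior mode is thus correct with probability at least $\Pr(o=f\mid\text{state})-\delta$. By (3), reaching this state costs at most $\ln K/\lambda$ in expectation. A budget of $\ln K/(\lambda\delta)$ therefore reaches it with probability at least $1-\delta$. Further labels cannot lower the expected success of the mode, so the total loss is at most $2\delta$.

For (b), apply Lemma 1 to $I_t-\lambda c/2$ with $\zeta=\eta^2/10$. Read the returned set if its estimated value is at least $\eta^2/4$, and otherwise stop.

At a stop, $I_t(S)\le\eta^2$, since otherwise $S$ would have value above $\eta^2/2$. Every accepted batch $S_t$ has $I_t(S_t)\ge\lambda c(S_t)/2+\eta^2/7$. By (3), the expected cost is at most $2\ln K/\lambda$, and the expected number of batches is at most $7\ln K/\eta^2$. Cap each at $1/\delta$ times its bound. Estimate the mode within $\delta$, and allow total probability $\delta$ for failed estimates. The total loss is at most $5\delta$.

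Rescaling $\delta$ proves both parts. ∎

The rest of this section proves Theorem 2. Set
$$N=\lceil16/\delta^2\rceil,\qquad\beta=(12N)^{-2},\qquad\tau=\beta^4/2,\qquad\nu=16/\beta^4,\qquad m=N\nu.$$
Call a candidate $k$ *likely* if $\pi_k\ge\tau$, and *unlikely* otherwise. We show that
$$\Pr(o=f,\ o\text{ likely})\le\max_k\pi_k+O(\eta/\tau),\tag{4}$$
$$\Pr(o=f,\ o\text{ unlikely})^2\le2/N+O(m^3\eta).\tag{5}$$
All implied constants are absolute. Both $m$ and $1/\tau$ are polynomial in $1/\delta$, so these bounds prove the theorem when $C_0$ is large enough. Below, $U$ is the set of rows read by the policy.

### 3.2 Likely winners

The event that a fixed candidate wins barely depends on the rows in $S$. The remaining rows are read too rarely to predict it.

*Proof of (4).* Fix $k$, and write $Y=(a,Z)$ with $a=Y_S$.

*Removing $S$.* For two values $a,a'$, the change $d_j=r_j(a',Z)-r_j(a,Z)$ does not depend on $Z$. By (1), if replacing $a$ by $a'$ changes the winner, the new winner has strictly smaller $d_j$.

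Let $\mathcal K$ be either $\{j:d_j<d_k\}$ or $\{j:d_j\le d_k\}$. The winner can enter $\mathcal K$ but cannot leave it. The probability of entering is therefore at most the total variation distance between the laws of $f(a,Z)$ and $f(a',Z)$. If exactly one of the two winners is $k$, one of these two sets is entered.

Average over independent $a,a'$ and apply Pinsker's inequality. With $g(Z)=\Pr(f=k\mid Z)$, this gives
$$\mathbb E\,|\mathbf 1\{f=k\}-g(Z)|\le4\sqrt{I(S)/2}\le3\eta.\tag{6}$$

*High degrees.* Let $g=\sum_Tg_T$ be the orthogonal Efron–Stein decomposition, and put $g^{=d}=\sum_{|T|=d}g_T$. Kane (2014) proves that an intersection of at most $K$ halfspaces on the uniform cube $\{0,1\}^D$ has average sensitivity $O(\sqrt{D\Lambda})$.

To apply this, fix $a$ and let $\chi(Z)=\mathbf 1\{f(a,Z)=k\}$. Draw two independent copies of $Z$, and assign the coordinates independently and uniformly to $D$ blocks. Let one bit per block select the copy. As a function of these bits, $\chi$ is an intersection of $K-1$ halfspaces. Flipping a uniformly chosen bit resamples each coordinate independently with probability $1/D$. This changes $\chi$ with probability
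$$2\sum_T\|\chi_T\|_2^2\,\big[1-(1-1/D)^{|T|}\big]=O(\sqrt{\Lambda/D}).$$
For $D=\lceil\Lambda/\eta^4\rceil$, the part of $\chi$ above degree $D$ therefore has norm $O(\eta)$. Averaging over $a$ gives the same bound for $g$.

*Low degrees.* We use the argument of Schramm and Steif (2010). Let $\sigma$ consist of $a$ and the labels read by the policy. Given $\sigma$, the other labels are fresh. For $d\ge1$, the restriction of $g^{=d}$ to them has degree-$d$ components $g_T$ with $T\cap U=\varnothing$. Orthogonality gives
$$\mathbb E[g^{=d}\mid\sigma]^2\le\mathbb E[(g^{=d})^2\mid\sigma]-\sum_{|T|=d,\ T\cap U=\varnothing}\|g_T\|_2^2.$$
Each row outside $S$ is read with probability below $\rho$. The right side thus has expectation at most $d\rho\|g^{=d}\|_2^2$. Summing norms over $d\le D$ and adding the high degrees yields
$$\|\mathbb E[g\mid\sigma]-\pi_k\|_2\le D\sqrt\rho+O(\eta)=O(\eta).$$
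With (6), we get $\Pr(f=k,o=k)\le\pi_k\Pr(o=k)+O(\eta)$. Sum over the at most $1/\tau$ likely candidates. ∎

### 3.3 Unlikely winners

There may be too many unlikely candidates to treat one at a time. We instead place $m$ independent runs of the policy in nearly the same pool. The successful runs must satisfy (1) in pairs, and few runs can do so together.

*Proof of (5).* Set
$$\varphi=\eta^2/\Lambda,\qquad L=\Lambda/\eta^4,\qquad\theta=\eta^6/\Lambda,$$
so that $\rho=\theta^2$, $\theta L=\eta^2$ and $\varphi L=\eta^{-2}$.

*Cores.* The core of candidate $k$ is
$$Q_k=\{i:\Pr(i\in U,\ o=k)\ge\theta\,(\pi_k+\Pr(o=k))\}.$$
Summing over the cores that contain $i$ gives $\Pr(i\in Q_f)+\Pr(i\in Q_o)\le\Pr(i\in U)/\theta$. Hence
$$\Pr(i\in U\cup Q_o\cup Q_f)\le2\theta\qquad(i\notin S).\tag{7}$$

*Combining runs.* Draw $Y^1,\dots,Y^m,V$ independently from the prior. Let $R$ contain each row independently with probability $\varphi$, and put $W=S\cup R$. On $Y^t$, the policy reads $U^t$ and outputs $o_t$. Put
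$$k_t=f(Y^t),\qquad E^t=U^t\cup Q_{o_t}\cup W.$$
Define $\hat Y^t_i=Y^t_i$ for $i\in E^t$. For any other row, use $Y^u_i$, where $u$ is the least index with $i\in E^u$. If there is no such index, use $V_i$.

Given $R$, $E^t$ and $Y^t_{E^t}$, the other labels of $Y^t$ are fresh. Overwriting an independent prior vector by $Y^t$ on $E^t$ therefore gives another prior vector. Apply this to the copies $u\ne t$ in decreasing order, and then to $t$. It follows that $Y^t$ and $\hat Y^t$ are conditionally independent fresh completions of $Y^t_{E^t}$.

Call copy $t$ *good* if $f(Y^t)=f(\hat Y^t)=o_t$ and this candidate is unlikely. By Cauchy–Schwarz,
$$\Pr(t\text{ is good})\ge\Pr(o=f,\ o\text{ unlikely})^2.\tag{8}$$

*A scale for each comparison.* For a pair $(k,j)$, let
$$v_i(s)=\mathbb E\min\{1,[z_i(Y_i)-z_i(V_i)]^2/s^2\}$$
under the prior, and define $v_i(0)$ as the limit. If $\sum_iv_i(0)\le L$, put $s_{kj}=0$. Otherwise choose $s_{kj}>0$ with $\sum_iv_i(s_{kj})=L$. Once the pair is specified, we write $s$ and $v_i$. In both cases $\sum_iv_i\le L$.

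*Adaptive sums.* Condition one run on $o=k$. When the run reads row $i$, take the relative entropy of that label's conditional law from $p_i$. Let $\kappa_{ki}$ be its expectation, counting zero if the row is not read. The chain rule gives $\sum_i\kappa_{ki}=\ln(1/\Pr(o=k))$, so $\mathbb E\sum_i\kappa_{oi}\le\ln K$.

For any fixed comparison and fixed set $G$, put $A=G\cap(U\cup Q_k)$. We claim that
$$\Pr\Big(\Big|\sum_{i\in A}[z_i(Y_i)-z_i(V_i)]\Big|>s,\ \sum_{i\in A}v_i\le\eta\ \Big|\ o=k\Big)\le\eta+\Big(\tfrac12\sum_{i\in G}\kappa_{ki}\Big)^{1/2}.\tag{9}$$

To see this, let the run read $Q_k$ after it stops. Modify the conditioned process by drawing the labels in $G$ from their priors. At histories of conditional probability zero, use the priors everywhere. The relative entropy of the conditioned process from the modified one is $\sum_{i\in G}\kappa_{ki}$. Pinsker's inequality accounts for the last term of (9).

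In the modified process, each increment $d_i=z_i(Y_i)-z_i(V_i)$ is symmetric given the past. Stop before the running sum of $v_i$ exceeds $\eta$. Use a union bound for increments with $|d_i|>s$, and Chebyshev's inequality for the martingale $\sum d_i\mathbf 1\{|d_i|\le s\}$. The two bounds add up to the expected stopped sum of $v_i$, which is at most $\eta$. For $s=0$ the union bound alone suffices. This proves (9).

*Comparing two good copies.* Let $J_{tu}$ consist of the rows outside $W$ that lie in $Q_{k_t}$ and $Q_{k_u}$ but in no $Q_{k_w}$ with $w\ne t,u$. These sets are disjoint for different unordered pairs. Using the comparison $(k_t,k_u)$, write
$$\Delta_{tu}(A)=\sum_{i\in A}[z_i(Y^t_i)-z_i(Y^u_i)].$$
We show that, except with probability $O(m^3\eta)$, all good pairs with $k_t\ne k_u$ satisfy
$$\Delta_{tu}(W)+\Delta_{tu}(J_{tu})>-4m\,s_{k_tk_u}.\tag{10}$$

Fix $t,u$. Only the event that both are good matters, so in this step we use $o_t,o_u$ in place of $k_t,k_u$. By (1), $z(\hat Y^t)-z(\hat Y^u)>0$. Subtracting the left side of (10) from this difference leaves at most $2m$ pieces
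$$\pm\sum_{i\in G\cap E^a\cap E^b}[z_i(Y^a_i)-z_i(Y^b_i)].$$
The pieces are:

- $(a,b)=(t,u)$, with $G$ the complement of $W\cup J_{tu}$;
- $(a,b)=(t,w)$ for $w<t$ and $w\ne u$, with $G$ the complement of $E^u\cup E^1\cup\dots\cup E^{w-1}$;
- the pieces of the second kind with $t$ and $u$ exchanged.

All their rows lie in
$$M=(U^t\setminus Q_{o_t})\cup(U^u\setminus Q_{o_u})\cup\bigcup_{w\ne t,u}\big[(U^w\cup Q_{o_w}\cup Q_{k_w})\setminus S\big].$$
The definition of a core gives
$$\mathbb E\sum_{i\in U^t\setminus Q_{o_t}}v_i\le\sum_{k,j}\theta\,(\pi_k+\Pr(o=k))\Pr(o=j)\,L=2\theta L.$$
The same bound holds for $u$, and by (7) for each other copy. Thus $\sum_{i\in M}v_i\le\eta$ except with probability $2m\eta$.

Insert $z_i(V_i)$ to split each piece into two sums. For the sum involving $Y^a$, condition on $R$, the other copies and $o_a$. This fixes the comparison and the set $G\cap E^b$, which avoids $W$. So (9) applies.

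That set lies in $(U^b\cup Q_{o_b})\setminus S$, which is independent of $o_a$. By (7), its expected $\kappa$-mass is at most $2\theta\ln K\le2\eta^2$. The right side of (9) therefore has mean at most $2\eta$. The sum involving $Y^b$ is handled in the same way.

Hence all of the at most $4m$ sums have absolute value at most $s$, except with probability $10m\eta$. A union bound over pairs proves (10).

*Making the remaining labels fresh.* Inequality (10) uses $Y^t$ only through $k_t$ and its labels on
$$A_t=W\cup\bigcup_{u\ne t}Q_{k_u}.$$
This set is independent of $k_t$. By (2) and (7),
$$\mathbb E\,D_{k_t}(A_t)=\mathbb E\,I(A_t)\le\eta^2+(\varphi+2m\theta)\ln K\le4m\eta^2.$$
Given $R,k_1,\dots,k_m$, the copies are independent. By Pinsker's inequality, replacing all the $Y^t_{A_t}$ by independent fresh labels changes probabilities by at most $2m\eta$. We make this replacement from now on.

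Next we remove the slack in (10). Esseen's inequality (Esseen, 1968) states that, for independent $X_i$ with independent copies $X'_i$,
$$\sup_x\Pr\Big(x\le\sum_iX_i\le x+s\Big)=O\bigg(\Big[\sum_i\mathbb E\min\{1,(X_i-X'_i)^2/s^2\}\Big]^{-1/2}\bigg).$$
If $s>0$, then $\sum_{i\in R}v_i$ has mean $\eta^{-2}$ and variance at most its mean. It is at least $\eta^{-2}/2$ except with probability $4\eta^2$. The left side of (10) therefore lies in $[-4ms,0]$ with probability $O(m\eta)$. At a further loss of $O(m^3\eta)$, we may replace (10) by
$$\Delta_{tu}(W)+\Delta_{tu}(J_{tu})>0.\tag{11}$$
For $s=0$ no change is needed.

*Few copies are mutually compatible.* Fix $R$. The points $x_t=(k_t,Y^t_W)$ are now iid with independent coordinates. Call $x=(k,a)$ and $x'=(j,a')$ *inverted* if $k\ne j$ and $\sum_{i\in W}[z_i(a_i)-z_i(a'_i)]\le0$.

Given all the $x_t$, the variables $\Delta_{tu}(J_{tu})$ are independent and symmetric. Each inverted pair thus violates (11) independently with probability at least $1/2$.

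Let $h$ take values in $[0,1]$ and vanish on likely candidates. Two applications of Cauchy–Schwarz give
$$\mathbb E[h(k,a)h(k,a')h(j,a)h(j,a')]\ge(\mathbb Eh)^4.$$
The terms with $k=j$ contribute at most $\tau$. Exchanging $a$ and $a'$ preserves the product and negates the comparison sum. Consequently,
$$\mathbb E\big[h(x)h(x')\mathbf 1\{x,x'\text{ inverted}\}\big]\ge\tfrac12\big[(\mathbb Eh)^4-\tau\big].\tag{12}$$

We finish with a counting argument in the style of Kleitman and Winston (1982). For $x=(k,a)$, put
$$h_t(x)=\mathbf 1\{k\text{ unlikely}\}\,2^{-\#\{u\le t:\ x,\,x_u\text{ inverted}\}}.$$
The probability that copies $1,\dots,\nu$ all have unlikely winners, and satisfy (11) whenever their winners differ, is at most $\mathbb E\prod_{t\le\nu}h_{t-1}(x_t)$.

At step $t$, call $x$ *low* if
$$\mathbb E_{x'}\big[h_{t-1}(x')\mathbf 1\{x,x'\text{ inverted}\}\big]<\beta^4/4.$$
Apply (12) to $h_{t-1}$ restricted to low points. Since $\tau=\beta^4/2$, these points have $h_{t-1}$-mass at most $\beta$. If $x_t$ is not low, then $\mathbb E_xh_t\le\mathbb E_xh_{t-1}-\beta^4/8$. This can happen at most $\nu/2$ times.

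Fix the set of low steps and integrate the product from the last step backwards. Summing over these sets bounds the expectation by $2^\nu\beta^{\nu/2}=(6N)^{-\nu}$. There are at most $(eN)^\nu$ choices of $\nu$ copies, so
$$\Pr(\text{at least }\nu\text{ copies are good})\le2^{-\nu}+O(m^3\eta).$$
The expected fraction of good copies is therefore at most $2/N+O(m^3\eta)$. With (8), this proves (5) and completes the proof of Theorem 2. ∎

## 4 The cost of exact selection

### 4.1 Certificates that a policy can nearly attain

A *certificate* is a partial labeling that fixes the winner under every completion. An *exact* policy stops only with a certificate. Let OPT be the least expected cost of an exact policy.

The hindsight minimum $C(y)$ can be far below OPT. Take $r_1=\sum_iy_i$, $r_2=0$, unit costs and Bernoulli$(\ln n/n)$ labels. Any label equal to one is a certificate, so $\mathbb E\,C(Y)\le2$. Finding one takes $\Omega(n/\ln n)$ reads in expectation. The difficulty is that the minimum certificate is chosen after looking at labels outside it.

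We exclude this with the constraints of the partition bound (Jain and Klauck, 2010). A *fair system* assigns weights $w_\omega\ge0$ to certificates so that
$$\sum_{\omega\text{ agreeing with }y}w_\omega=1\qquad\text{for every }y.\tag{13}$$
Draw $Y$, choose an agreeing certificate with these probabilities, and let $U$ now denote its rows. Given the certificate, the labels outside $U$ are fresh. Restricting a fair system to a state gives a fair system for the unread rows. Define
$$F=\min_w\mathbb E\,c(U).$$
This is a linear program, in general of exponential size. We use it only in the analysis.

The leaves of a deterministic exact policy form a fair system, so $F\le\mathrm{OPT}$. The same bound holds for an evaluator who is told the winner $k$ and then runs a policy $T_k$ to certify it. Indeed, the leaves of $T_k$ that certify $k$, taken over all $k$, partition the label vectors.

**Theorem 3 (Exact selection).** *There is a randomized polynomial-time exact policy with expected cost $O(\Lambda F)$. In particular,*
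$$F\le\mathrm{OPT}\le O(\Lambda)F,$$
*and being told the winner saves at most a factor $O(\log K)$.*

The proof uses the following property of fair systems.

**Lemma 2 (Rare gains are not found cheaply).** *Let $g_i\ge0$ have prior mean $u_i$. For every fair system and $a>0$,*
$$\Pr\Big(\sum_{i\in U}g_i(Y_i)\ge1,\ \sum_{i\in U}u_i\le a\Big)\le3a.$$

*Proof.* Integrate (13) under the product law with marginals $p_i(v)(1+g_i(v)/a)/(1+u_i/a)$. This gives
$$\mathbb E\prod_{i\in U}\frac{1+g_i(Y_i)/a}{1+u_i/a}=1.$$
On the stated event, the product is at least $1/(ea)$. Apply Markov's inequality. ∎

### 4.2 Cheap certificates give an informative batch

Certificates hold under the worst completion. This allows an information bound with no loss in $K$.

**Proposition 1 (Information at the price of a certificate).** *Let $\varepsilon=10^{-24}$. Suppose $\max_k\pi_k\le47/48$ and a fair system has $\Pr(c(U)>B)\le\varepsilon$. Then some set $S$, whose rows each cost at most $B$, satisfies*
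$$I(S)>\varepsilon\,(1+c(S)/B).$$

*Proof.* Suppose no such set exists. We find two candidates whose certificates contradict (1).

*Suppressed values.* Put $x_i=\Pr(i\in U,\ c(U)\le B)$ and number the rows by decreasing $x_i$. Let $h_i=I(f;Y_i\mid Y_{<i})$. Since $\sum_ic_ix_i\le B$,
$$\sum_ix_ih_i=\int_0^1I(\{i:x_i>t\})\,dt\le2\varepsilon.$$
For a label vector $y$, define
$$Z_i(y)=\{v:P_{f(y)}(Y_i=v\mid Y_{<i}=y_{<i})<p_i(v)/2\}.$$
For $t\le1/2$ we have $t\ln t-t+1>1/7$. Hence $\mathbb E\,p_i(Z_i(Y))\le7h_i$.

Take independent copies $(Y,U)$ and $(Y',U')$. Let $\mathcal H$ be the event that $Y_i\in Z_i(Y')$ for some $i\in U$. Given $Y'$, apply Lemma 2 to the indicators of the sets $Z_i(Y')$, with $a=2\sqrt\varepsilon$. Use Markov's inequality for $\sum_{i\in U}p_i(Z_i(Y'))$ on the event $c(U)\le B$. Then
$$\Pr(\mathcal H)\le\varepsilon+3a+14\varepsilon/a\le14\sqrt\varepsilon.$$

*Choosing a pair.* In this proof, put $\theta=10^{-8}$ and $Q_k=\{i:P_k(i\in U)\ge\theta\}$. Call $k$ *regular* if $P_k(c(U)>B)\le\theta/2$. For regular $k$, each row of $Q_k$ costs at most $B$, and $c(Q_k)\le2B/\theta$. Thus $I(Q_k)\le3\varepsilon/\theta$.

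Draw $k,j$ independently from $\pi$. They differ with probability at least $1/48$, and
$$4\varepsilon/\theta+6\varepsilon/\theta^2+28\sqrt\varepsilon/\theta<1/48.$$
Markov's inequality therefore gives distinct regular $k,j$ such that
$$D_k(Q_j)\le\theta,\qquad\Pr(\mathcal H\mid f(Y)=k,\ f(Y')=j)\le\theta,$$
and such that the same holds with $k$ and $j$ exchanged. From now on, condition on $f(Y)=k$ and $f(Y')=j$.

Put $X_i=z_i(Y_i)$ on $U$ and $X_i=\min z_i$ elsewhere. Put $X'_i=z_i(Y'_i)$ on $U'$ and $X'_i=\max z_i$ elsewhere. Applying (1) to these completions gives $\sum_i(X_i-X'_i)>0$ always. We split the rows into four groups and bound the probability that each group has a positive sum.

*Rows in both cores.* Here $X_i-X'_i\le z_i(Y_i)-z_i(Y'_i)$. For fresh labels, the sum of the right sides is symmetric. Pinsker's inequality bounds the probability by $1/2+\sqrt\theta$.

*Rows in neither core.* With $d_i=\max z_i-\min z_i$,
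$$X_i-X'_i\le d_i\,(\mathbf 1\{i\in U\}+\mathbf 1\{i\in U'\}-1).$$
Markov's inequality bounds the probability by $2\theta$.

*Rows in $G=Q_j\setminus Q_k$.* Put $e_i=z_i-\min z_i$ and
$$A=\sum_{i\in G\cap U}e_i(Y_i),\qquad T=\sum_{i\in G}e_i(Y'_i).$$
The sum over $G$ is at most $A-T$. Let $b$ be the largest number with $\Pr(A\ge b)\ge1/10$. Then
$$\Pr(A>T)\le1/10+\Pr(T<b).$$
The last term vanishes if $b=0$. Otherwise put $g_i=\min\{1,e_i/b\}$.

Fix $Y'$. Let $\tilde g_i$ equal $g_i$ outside $Z_i(Y')$ and zero on that set. Let $\mu$ be the prior mean of $\sum_{i\in G}\tilde g_i$. For $0<t\le1$, the variational inequality for relative entropy gives
$$t\,\mathbb E_k\sum_{i\in G}\tilde g_i(Y_i)\le D_k(G)+(e^t-1)\mu\le\theta+(t+t^2)\mu.$$
Each row of $G$ is outside $U$ with probability at least $1-\theta$, and is then fresh. These unread rows account for at least $(1-\theta)\mu$ of the expectation. Taking $t=\sqrt\theta$ gives
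$$\mathbb E_k\sum_{i\in G\cap U}\tilde g_i(Y_i)\le\sqrt\theta\,(1+2\mu).$$
If $A\ge b$ and $\mathcal H$ fails, this last sum is at least one. Hence
$$1/10\le\Pr(\mathcal H\mid Y')+\sqrt\theta\,(1+2\mu).$$
Except with probability $20\theta$ over $Y'$, the first term on the right is at most $1/20$. In that case $\mu\ge200$.

Now reveal $Y'$ in row order. By the definition of $Z_i$, the conditional means of $g_i(Y'_i)$ over $G$ sum to at least $\mu/2$. Stop when the realized sum over $G$ reaches one. The stopped sum is at most two, so the stopped sum of conditional means has expectation at most two. On $T<b$ the process never stops early. Therefore
$$\Pr(T<b,\ \mu\ge200)\le2/100.$$
This group has a positive sum with probability below $1/8$.

*Rows in $Q_k\setminus Q_j$.* Exchange the copies and replace $z$ by $-z$. The bound is again $1/8$.

The four probabilities total less than one, a contradiction. ∎

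### 4.3 An exact policy

For $j\ne k$, define the current *deficit*
$$D_{jk}=\Big[\mathbf 1\{j<k\}-\min_{\text{completions}}(r_j-r_k)\Big]_+.$$
Call $j$ *open for $k$* if $D_{jk}>0$. Candidate $k$ is certified exactly when no rival is open. This is the test of Kuboyama (2026, Theorem 1). It holds for any alphabets, because the minimum separates over rows. Reading $Y_i=v$ lowers the deficit, down to zero, by $g_{jki}(v)=z_i(v)-\min z_i$.

The policy keeps credits $b_{jki}$, initially zero. Until a candidate is certified, it estimates every posterior probability within $1/48$ and takes one of two steps.

- **Batch step**, if no estimate reaches $46/48$. For $B_l=2^lc_{\min}$, $l=0,1,\dots$, apply Lemma 1 with $B=B_l$, $\lambda=\varepsilon/B_l$ and $\zeta=\varepsilon/4$. Read the first set whose estimated value is at least $\varepsilon/2$.
- **Covering step**, if the estimate for some $k$ reaches $46/48$. For open $j$ and unread $i$, raise $b_{jki}$ at rate
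$$u_{jki}=\mathbb E\min\{1,g_{jki}(Y_i)/D_{jk}\}.$$
As soon as an unread row has $\sum_{j\text{ open for }k}b_{jki}=c_i$, read it. The time spent raising credits is the *duration* of the step.

Some rate is positive in a covering step, because $k$ can still win. Credits of read rows are frozen. Open sets only shrink, so at all times, for all $k$ and $i$,
$$\sum_{j\text{ open for }k}b_{jki}\le c_i.\tag{14}$$

*Proof of Theorem 3.* Fix an optimal fair system, drawn jointly with $Y$ and hidden from the policy. If $f$ is constant, the policy reads nothing. Otherwise $c(U)\ge c_{\min}$.

Choose the sample sizes so that all estimates succeed with probability at least $1-c_{\min}/\sum_ic_i$. If a failure leaves no available step, read any row. Failures add at most $c_{\min}\le F$ to the expected cost. We may therefore analyze the policy with each failed computation replaced by an exact one.

*Cost of batches.* The *level* of a state is the least $l$ with $\Pr(c(U)>B_l\mid\text{state})\le\varepsilon$. By Proposition 1, a batch step at level $l$ accepts a set no later than $B_l$. That set is nonempty and has $c(S)\le B_lI_t(S)/\varepsilon$.

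For $l\ge1$, the martingale maximal inequality shows that a level of at least $l$ is ever reached with probability at most $\Pr(c(U)>B_{l-1})/\varepsilon$. Apply (3) from the first such time. The expected cost of all batches is at most
$$\frac{\ln K}{\varepsilon}\Big[c_{\min}+\frac1\varepsilon\sum_{l\ge1}B_l\Pr(c(U)>B_{l-1})\Big]\le\frac{5F\ln K}{\varepsilon^2}.$$

*Cost of covering in terms of time.* Let $\alpha_{jk}$ be the total duration of covering steps for $k$ during which $j$ is open. A row bought in a covering step is paid for by credits of rivals that are still open.

Fix one covering step for $k$, an open rival $j$, and the deficit $D_{jk}$ at that step. Consider all rows read from then on while $j$ is open, taking batches one row at a time. Their values $\min\{1,g_{jki}(Y_i)/D_{jk}\}$ sum to at most two. Each label is fresh when read, so their rates at the fixed step have expected sum at most two. The expected covering cost is therefore at most
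$$2\,\mathbb E\sum_{j,k}\alpha_{jk}.\tag{15}$$

*Most time credits the certificate.* A covering step for $k$ is *poor* for an open rival $j$ if $f(Y)\ne k$, or if the rates $u_{jki}$ of the unread rows of $U$ sum to at most $1/48$.

When $f(Y)=k$, those rows close the deficit. By Lemma 2, the conditional probability of a poor step is at most $3/48+3/48=1/8$. The duration of a step is determined by the state. Hence the poor parts $\alpha'_{jk}$ of the times $\alpha_{jk}$ satisfy
$$\mathbb E\sum\alpha'_{jk}\le\tfrac18\,\mathbb E\sum\alpha_{jk}.$$
Call $(j,k)$ *productive* if $\alpha_{jk}>0$ and $\alpha'_{jk}\le\alpha_{jk}/4$. Productive pairs carry at least half of the expected total time, and all have $k=f(Y)$.

*Bounding productive time.* Fix an outcome, put $k=f(Y)$, and let $x>0$. Suppose $n_x$ productive pairs have $x\le\alpha_{jk}<2x$. When the covering time for $k$ first reaches $x$, all these rivals are open. Each has spent less than $x/2$ in poor steps, so each has placed credit at least $x/96$ on $U$. Summing (14) over $U$ gives
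$$n_x\,x\le\Gamma:=96\,c(U).$$
Thus no productive time exceeds $\Gamma$, and each dyadic range contributes at most $2\Gamma$. Times below $\Gamma/K$ contribute at most $\Gamma$ in total. The productive time is therefore $O(\Lambda\,c(U))$. With (15), the expected covering cost is $O(\Lambda F)$.

*Running time.* There are at most $n$ steps, and the search over $B_l$ can end once $B_l\ge\sum_ic_i$. The durations solve a triangular rational system of polynomial size, so they have polynomial bit length. ∎

### 4.4 The logarithm is necessary

**Proposition 2 (Hardness from confidence ranks).** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time exact policy has expected cost $o(\log K)\cdot\mathrm{OPT}$ on all instances. This holds for AUGRC with binary labels, unit costs and identical predictions.*

*Proof.* Take a set cover instance with $M$ sets and optimum $q$. Create $M$ groups of rows, each with one row per set. Add $M$ dummy rows, so $n=M^2+M$. All candidates predict zero.

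The last candidate gives all rows the same confidence. For each group and each element, lying in $d$ sets, add a candidate $j$ with three confidence blocks. Its top block holds those $d$ rows of the group, and its bottom block holds the first $d$ dummy rows. The weights of the three blocks are $2n-d$, $n$ and $d$, so
$$r_j-r_K=(n-d)\Big(\sum_{\text{top}}y_i-\sum_{\text{bottom}}y_i\Big).$$

Let $y^\circ$ be one on the set rows and zero on the dummy rows. Candidate $K$ wins at $y^\circ$ and loses all ties. Every certificate for $y^\circ$ thus contains a set cover in each group. Conversely, such covers together with the dummy rows form a certificate.

Let each label differ from $y^\circ$ independently with probability $n^{-2}$. Then $\mathrm{OPT}\le M(q+1)+1\le3Mq$ and $\Pr(Y=y^\circ)\ge1/2$. A policy with ratio $\alpha$, run on $y^\circ$, reads at most $6\alpha Mq$ rows in expectation. The smallest of its $M$ covers has expected size at most $6\alpha q$.

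Here $K$ is polynomial in the size of the set cover instance. Approximating set cover within $(1-\epsilon)$ times the natural logarithm of its size is NP-hard for every $\epsilon>0$ (Dinur and Steurer, 2014). The claim follows. ∎

## 5 Related work

Kuboyama (2026) supplies the finite-pool problem, the stopping test and the covering view of certificates. Sui and Tang (2026) compare exact top-$k$ selection with a hindsight certificate. Bui and Mai (2026) give a harmonic greedy bound and set cover hardness for a related problem in reviewer selection.

Information about the best model guides several practical methods (Okanovic et al., 2025; Kay et al., 2025; Durmazkeser et al., 2026). These choose single labels under other probability models. The guarantee of Chen et al. (2015) for information gain assumes tests that are conditionally independent given the target, which fails for a pool winner. Equivalence-class determination (Golovin et al., 2010) applies here, but its ratio is the logarithm of the inverse smallest probability of a label vector. That is at least linear in $n$.

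For exact evaluation, Deshpande et al. (2014) give a 3-approximation for one linear threshold function. They also give a logarithmic ratio, depending on the weights, for ranking all candidates. A ranking can cost far more than a winner. Applied to the winner with binary labels, their disjunction construction gives $O(K\log(KD))$, where $D$ bounds the initial deficits. Ghuge et al. (2021) obtain $O(d^2\log d)$ for explained evaluation of $d$ halfspaces.

Al-Thani and Nagarajan (2025) obtain constant ratios when each score is a single variable. Megow and Schlöter (2022) treat sums against the hindsight optimum, with a ratio depending on a balance parameter of the distributions. They also reduce from set cover. Theorem 3 requires no balance condition, and its ratio is logarithmic in $K$.

Among results that allow errors, the closest is that of Blanc et al. (2021). For Boolean functions under the uniform distribution, they lose a constant factor in error and a factor proportional to total influence in cost. That factor is already of order $\sqrt n$ for majority. For winners of additive comparisons, Theorem 1 has an arbitrarily small additive loss, allows every product prior, and has no dependence on $n$.

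Several proof ideas have earlier sources:

- Read probabilities control influences and Fourier weight in O'Donnell et al. (2005) and Schramm and Steif (2010).
- The block reduction in Section 3.2 is due to Peres (2004), and was extended to product spaces by Blais et al. (2010).
- Overlaps between certificates are central to Kahn et al. (2011) and Harsha et al. (2016). The latter bound query complexity under product distributions by nearly the square of the logarithm of the partition bound.
- The covering step combines the dual greedy method of Deshpande et al. (2014) with the charging of Chvátal (1979).

The main new ingredients are the two information bounds, Theorem 2 and Proposition 1.

## 6 Discussion

For additive model comparison, long chains of adaptive queries offer a limited advantage. At any fixed loss in success probability, $O(\log K)$ batches replace any policy at $O(\log^3K)$ times its budget. For exact selection, the gap between having a certificate and finding one has two sources. Choosing the certificate by looking at labels outside it can save almost a factor $n$. Once that is excluded, the remaining gap is $O(\log K)$.

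**Limitations.** The cost and success guarantees assume a known independent prior. The exact policy returns the full-pool winner even when that prior is wrong. The constants and the exponent of $1/\delta$ are large, so the bounds do not establish savings on small collections, and we report no experiments. The target is the unique winner under a fixed tie rule, and selection within a risk tolerance is not covered. We do not know whether Theorem 1 needs any dependence on $K$, or whether single-label information gain has a comparable guarantee.
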